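# When Can Weighted EFX Be Approximated Within a Constant Factor?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study complete allocations of indivisible goods among additive agents with unequal entitlements. Weighted envy-freeness up to any good (WEFX) can fail with two agents, and we ask which preferences allow a constant-factor approximation for any number of agents and any weights. A valuation profile has *disagreement* at most $\nu\ge1$ if every nonempty set of goods contains a good that no agent values above $\nu$ times her average for that set. We prove that a class of profiles, closed under a few elementary operations, guarantees a constant factor if and only if its disagreement is bounded.

Every instance has a $1/(4\nu)$-WEFX allocation. Agents who share a ranking of the goods have a $1/2$-WEFX allocation, and agents with at most $d$ distinct rankings have a $1/(2\sqrt d)$-WEFX allocation. In our allocations, a good that some agent prefers to her whole bundle is always held alone. Among allocations with this property, the dependence on $\nu$ and on $d$ is optimal up to constants. For unrestricted additive valuations, we obtain $1/2$-approximate *epistemic* WEFX.

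## 1 Introduction

Heirs, partners and shareholders often have unequal claims to the goods they divide. The standard model gives each agent a weight and lets her compare bundles by their value per unit of weight. Chakraborty et al. (2021) showed that the resulting envy can always be limited to one good (WEF1).

The stronger requirement that envy disappear after the removal of *any* good is much less understood. With equal weights this is EFX, and it is well approximated for additive valuations. The factor $1/2$ of Plaut and Roughgarden (2020) was raised to $0.618$ by Amanatidis, Markakis, and Ntokos (2020), and to $1/\sqrt2$ by Prakash HV (2026). Arguments in this area rely heavily on passing whole bundles along envy cycles. With weights, a bundle that is acceptable in the hands of one agent can be far too large in the hands of another.

Hajiaghayi, Springer, and Yami (2024) began the study of the weighted notion, WEFX. They gave a two-agent instance whose best factor is about $0.786$, and a two-agent procedure whose guarantee decays with the number of goods. They left the general approximation question open. Neoh and Teh (2025) then obtained the constant $1/4$, again for two agents. We determine when a constant is possible for arbitrarily many agents.

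| Valuations | Guaranteed factor | Upper bound | Upper bound for uncontested allocations |
|---|---|---|---|
| Common ranking | $1/2$ (Thm. 9) | $0.787^*$ | $0.787^*$ |
| Breadth at most $d$ | $\frac{2}{1+\sqrt{8d+1}}$ (Thm. 12) | $(4/d)^{1/3}$ (Thm. 11) | $2/\sqrt d$ (Thm. 11) |
| Disagreement at most $\nu$ | $\frac1{4\nu}$ (Thm. 12) | $(4/\nu)^{1/3}$ (Thm. 11) | $5/\nu$ (Thm. 11) |
| All additive, epistemic WEFX | $1/2$ (Thm. 16) | $0.787^*$ | |

*Table 1: Worst-case factors over all numbers of agents and all weights. The first three guarantees are attained by uncontested allocations (Definition 2). Upper bounds are stated for integer $d$ and $\nu$. Starred entries come from the two-agent example of Hajiaghayi, Springer, and Yami (2024).*

### 1.1 Our Contributions

Our main result, Theorem 7, is a characterization. Consider a class of additive profiles that is closed under deleting goods, deleting, copying or rescaling agents, adding an indifferent agent, and adding a good that everyone ranks first. Such a class guarantees constant-factor WEFX exactly when its disagreement is bounded.

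The positive direction covers many natural preferences. If goods have $r$ numerical features and each agent's value is linear in them, we obtain the factor $1/(4r)$. An ordinal parameter, the *breadth*, gives a sharper bound. It applies, for example, when the agents have few distinct rankings, or when the goods fall into few categories that are each ranked unanimously. These factors do not depend on the number of agents, the number of goods, or the weights.

A single common ranking is of particular interest. Hajiaghayi, Springer, and Yami (2024) state that exact WEFX always exists in this case. That statement is incorrect, as their own two-agent example has a common ranking (see also Proposition 8). We prove that the factor $1/2$ is always achievable, and that exact WEFX exists for the weights $(1,\dots,1,k)$ with $k$ a positive integer. Both results transfer to the epistemic version of WEFX for all additive valuations.

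Our main procedure uses no envy cycles. It gives the heaviest agent the lowest priority, so that nobody envies her while goods remain unallocated. If the leftover goods are too valuable to hand to her, some agent can improve by taking an evenly spaced sample of them.

### 1.2 Further Related Work

Plaut and Roughgarden (2020) proved that EFX exists for equal weights and a common ranking. For submodular valuations EFX can fail (Akrami et al. 2026). With weights, exact WEFX is known for identical additive valuations (Hajiaghayi, Springer, and Yami 2024) and for binary additive valuations (Neoh and Teh 2025). Lin, Wu, and Zhou (2026) treat binary chores and report an extension to bi-valued goods by Liu and Zhang. Epistemic EFX is due to Caragiannis et al. (2023). Garg and Sharma (2025) relate its weighted version to other fairness notions.

We borrow several tools. Exchanging a bundle for a minimal envied subset of the unallocated goods comes from Chaudhury et al. (2021). Our spaced samples use the lower quotas of apportionment, which also underlie weighted picking sequences (Chakraborty, Schmidt-Kraepelin, and Suksompong 2021). Disagreement is a variant of the *sensitivity* used to build coresets (Langberg and Schulman 2010), and a peeling into layers like ours appears in that literature (Varadarajan and Xiao 2012). Occupying almost all agents with large items is a common device in counterexamples; see, for instance, He and Tao (2026).

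## 2 Preliminaries and Basic Definitions

**Fair Allocation Problem.** There are agents $\mathcal N=\{1,\dots,n\}$ and a set $\mathcal M$ of $m$ goods. Agent $i$ has a weight $w_i>0$ and a nonnegative additive valuation $v_i$. We call $(v_1,\dots,v_n)$ the *profile*. An *allocation* $\mathcal A=(\mathcal A_1,\dots,\mathcal A_n)$ partitions all of $\mathcal M$. We write $S\setminus g$ for $S\setminus\{g\}$.

**Fairness Criteria.** We use the strong form of WEFX, in which the removed good may have value zero.

**Definition 1.** For $\alpha\in(0,1]$, an allocation is *$\alpha$-WEFX for agent $i$* if
$$\frac{v_i(\mathcal A_i)}{w_i}\ge\alpha\,\frac{v_i(\mathcal A_j\setminus g)}{w_j}\qquad\text{for all } j\in\mathcal N,\ g\in\mathcal A_j .$$
It is *$\alpha$-WEFX* if this holds for every $i$. It is *epistemic $\alpha$-WEFX* if, for every $i$, some allocation that gives $\mathcal A_i$ to $i$ is $\alpha$-WEFX for $i$. We omit $\alpha$ when it equals $1$.

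**Definition 2.** An allocation is *uncontested* if $v_i(g)\le v_i(\mathcal A_i)$ for every agent $i$ and every good $g$ that lies in a bundle of two or more goods.

With equal weights, every EFX allocation is uncontested. The condition is close to the "less-preferred good" clause of Barman et al. (2018).

**Measures of Agreement.** A valuation *follows* a ranking of the goods if its values are nonincreasing along that ranking. A profile is *ordered* if all agents follow one ranking.

**Definition 3.** A *shortlist* of a nonempty set $S\subseteq\mathcal M$ is a subset that contains, for every agent, one of her most valuable goods in $S$. The *breadth* of a profile is the least $d\ge1$ such that every nonempty $S$ has a shortlist of at most $d$ goods.

Ordered profiles have breadth $1$. The breadth is at most $d$ if every agent follows one of $d$ rankings. It is also at most $d$ if the goods split into $d$ categories and the profile is ordered within each category.

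**Definition 4.** The *disagreement* of a profile is the least $\nu\ge1$ such that every nonempty $S\subseteq\mathcal M$ contains a good $g$ with
$$v_i(g)\le\nu\cdot\frac{v_i(S)}{|S|}\qquad\text{for all } i\in\mathcal N. \tag{1}$$

**Proposition 5.**

1. The disagreement is at most the breadth.
2. If the matrix $(v_i(g))$ has rank $r\ge1$, the disagreement is at most $r$.
3. If $v'_i(g)\le v_i(g)\le\lambda v'_i(g)$ for all $i$ and $g$, where $\lambda\ge1$, the disagreement of $v$ is at most $\lambda$ times that of $v'$.

The proof is in the appendix.

**Definition 6.** A nonempty class of profiles is *closed* if it is preserved by each of the following operations:

- deleting a good;
- deleting or copying an agent, or multiplying her valuation by a positive number;
- adding an agent who values every good at $1$;
- adding a good that every agent values at least as much as each existing good.

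For every $c\ge1$, the profiles of disagreement at most $c$ form a closed class. Only the last operation needs a check, and adding a top good to a set cannot lower anyone's average. The ordered profiles, the profiles of breadth at most $d$, and the class of all profiles are also closed.

## 3 Weighted Division under Bounded Disagreement

For a class $\mathcal D$, let $\nu(\mathcal D)$ be the supremum of the disagreement over $\mathcal D$. Let $\alpha(\mathcal D)$ be the supremum of the $\alpha$ such that every profile in $\mathcal D$, with any weights, admits an $\alpha$-WEFX allocation. We set $\alpha(\mathcal D)=0$ if there is no such $\alpha$. This section proves the following theorem.

**Theorem 7.** Every closed class $\mathcal D$ of additive profiles satisfies
$$\frac1{4\nu(\mathcal D)}\le\alpha(\mathcal D)\le\left(\frac4{\nu(\mathcal D)}\right)^{1/3}.$$
In particular, $\alpha(\mathcal D)>0$ if and only if $\nu(\mathcal D)<\infty$.

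### 3.1 Identical Rankings

Approximation is necessary even when $\nu=1$. We perturb the example of Hajiaghayi, Springer, and Yami (2024) to show that ties and zero values play no role.

**Proposition 8.** A WEFX allocation need not exist for two agents who have positive values and the same strict ranking.

*Proof.* Take $w_1=4$, $w_2=5$ and the following values.

| | $g_1$ | $g_2$ | $g_3$ | $g_4$ |
|---|---|---|---|---|
| $v_1$ | 16 | 15 | 10 | 1 |
| $v_2$ | 21 | 20 | 2 | 1 |

If agent 1 holds both $g_1$ and $g_2$, WEFX fails for agent 2 because $3/5<21/4$. If agent 2 holds both, it fails for agent 1 because $11/4<16/5$. So each agent holds one of them. If agent 1 holds a further good, WEFX fails for agent 2 because $23/5<20/4$. Otherwise it fails for agent 1 because $16/4<25/5$. ∎

**Theorem 9.** Consider an ordered profile with any number of agents.

1. For all weights, an uncontested $1/2$-WEFX allocation exists.
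2. For the weights $(1,\dots,1,k)$ with $k$ a positive integer, a WEFX allocation exists.

Part 1 is the case $d=1$ of Theorem 12 below. Part 2 is proved in the appendix.

### 3.2 General Impossibility

Any profile of large disagreement can be turned into a counterexample.

**Theorem 10.** Let a profile have disagreement $\nu$, and let $\alpha\in(0,1]$. By applying the operations of Definition 6 and choosing weights, we can obtain

1. an instance with no $\alpha$-WEFX allocation, if $\alpha^3\nu>4$;
2. an instance with no uncontested $\alpha$-WEFX allocation, if $\alpha^2\nu>4$.

*Proof.* In both parts $\nu>4$. By the minimality of $\nu$, there is a set $S$ of $s$ goods such that every $g\in S$ has an agent $i$ with $v_i(g)\ge\nu v_i(S)/s>0$. In particular $s\ge\nu>4$.

Choose $H<\alpha^2\nu/4$, with $H>1/\alpha$ in part 1 and $H>1$ in part 2. We can then choose $W$ with
$$\frac{Hs}{\alpha\nu}<W<\frac{\alpha s}{4}, \tag{2}$$
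and $W>1$ because $s\ge\nu$.

Delete the goods outside $S$, and replace the agents by the following $s+1$ agents. For each $g\in S$, let $h_g$ be a copy of the agent found above, rescaled so that she values $S$ at $1$. She values $g$ at $\nu/s$ or more. These $s$ *heavy* agents have weight $W$. One *light* agent has weight $1$ and values every good at $1$. Finally, add $s-1$ *large* goods, each worth $H$ to the heavy agents and $1$ to the light agent.

Suppose that $\mathcal A$ is an allocation of the kind to be excluded.

*Every large good is held alone.* Some heavy agent has no large good, so her bundle is worth at most $1$ to her. In part 2, the claim follows from Definition 2, since $H>1$. In part 1, a bundle containing a large good and another good would require $1/W\ge\alpha H/W$, which is false. Consequently every heavy agent has value at most $H$, and $S$ is divided between the two agents without large goods.

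*The light agent holds at most one good.* Otherwise she holds two goods $g,g'\in S$. Removing $g'$ and applying Definition 1 to $h_g$ gives $H/W\ge\alpha\nu/s$, contrary to (2).

One of the two agents who divide $S$ holds at least $s/2>2$ goods, so she is heavy. The light agent's condition toward her gives
$$1\ge\alpha\,\frac{s/2-1}{W}\ge\frac{\alpha s}{4W},$$
again contrary to (2). ∎

**Theorem 11.** Let $d$ and $\nu$ be positive integers and let $\alpha\in(0,1]$.

1. If $\alpha>(4/d)^{1/3}$, some instance whose agents follow $d$ rankings has no $\alpha$-WEFX allocation. If $\alpha>2/\sqrt d$, some such instance has no uncontested $\alpha$-WEFX allocation. These instances have breadth and disagreement at most $d$.
2. If $\alpha>5/\nu$, some instance of disagreement at most $\nu$ has no uncontested $\alpha$-WEFX allocation.

For part 1, apply Theorem 10 to the profile given by the $d\times d$ identity matrix, which has disagreement $d$. The resulting instance has $d$ heavy agents, and its light agent follows every ranking. Part 2 uses a hierarchy of weights and is proved in the appendix.

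### 3.3 Procedures for Any Number of Agents

**Theorem 12.** For any number of additive agents and any weights:

1. a profile of disagreement at most $\nu$ admits an uncontested $\frac1{4\nu}$-WEFX allocation;
2. a profile of breadth at most $d$ admits an uncontested $\frac2{1+\sqrt{8d+1}}$-WEFX allocation.

The second factor is at least $1/(2\sqrt d)$. By Theorem 11, both factors are optimal for uncontested allocations up to an absolute constant.

Order and scale the weights so that $w_1\le\dots\le w_n=1$. The procedure maintains disjoint bundles $\mathcal A_1,\dots,\mathcal A_n$ and a *pool* $U$ of unallocated goods. Write $u_i=v_i(\mathcal A_i)/w_i$. The pool is *settled* if
$$v_i(g)\le w_iu_i\qquad\text{for all } i\in\mathcal N,\ g\in U. \tag{3}$$

For $\beta\ge1$, a *$\beta$-move* is a pair $(z,B)$ of an agent and a set $B\subseteq U$ such that

- **(M1)** $v_z(B)>w_zu_z$;
- **(M2)** if $z<n$, then $v_i(B\setminus g)\le\beta w_zu_i$ for all $i\in\mathcal N$ and $g\in B$;
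- **(M3)** if $z=n$, then $v_i(B)\le u_i$ for all $i<n$.

Agent $z$ carries out the move by taking $B$ and returning her old bundle to the pool. Condition (M3) is stricter than (M2). It leaves room for agent $n$ to receive the pool at the end.

> **Algorithm 1: Approximate WEFX, with parameters $\beta,\theta\ge1$**
>
> 1. Set $\mathcal A_i\leftarrow\emptyset$ for all $i$, and $U\leftarrow\mathcal M$.
> 2. Set $u_i\leftarrow v_i(\mathcal A_i)/w_i$ for all $i$.
> 3. If $U$ is not settled, let $z$ be the least index for which (3) fails, say at the good $g$. Set $B\leftarrow\{g\}$ and go to line 6.
> 4. If $v_i(U)\le\theta u_i$ for all $i<n$, return $(\mathcal A_1,\dots,\mathcal A_{n-1},\mathcal A_n\cup U)$.
> 5. Find a $\beta$-move $(z,B)$.
> 6. Set $U\leftarrow(U\setminus B)\cup\mathcal A_z$ and $\mathcal A_z\leftarrow B$. Go to line 2.

**Lemma 13.** If a $\beta$-move exists whenever line 5 is reached, then Algorithm 1 returns an uncontested $1/\max\{\beta,1+\theta\}$-WEFX allocation.

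*Proof.* The pair chosen in line 3 is also a $\beta$-move. Conditions (M1) and (M2) are immediate. If $z=n$, the minimality of $z$ gives $v_i(g)\le w_iu_i\le u_i$ for all $i<n$, which is (M3).

Each move raises one $u_i$ and leaves the others unchanged. No state repeats, so the algorithm terminates. Since no $u_i$ decreases, the following hold after every execution of line 2:

- (a) $v_i(\mathcal A_j\setminus g)\le\beta w_ju_i$ for all $i$, all $j<n$ and all $g\in\mathcal A_j$;
- (b) $v_i(\mathcal A_n)\le u_i$ for all $i<n$;
- (c) $v_i(g)\le w_iu_i$ for all $i$, whenever $g$ lies in $\mathcal A_n$ or in a bundle of two or more goods.

Statements (a) and (b) follow from (M2) and (M3). For (c), a bundle chosen in line 5 comes from a settled pool. A good given to agent $n$ in line 3 satisfies the inequality for $i<n$ by the minimality of $z$, and for $i=n$ because it becomes her bundle.

At termination, (b) gives $v_i(\mathcal A_n\cup U)\le(1+\theta)u_i$ for $i<n$. Adding $U$ does not lower agent $n$'s value, so together with (a) this proves the factor. The final pool is settled, so (c) and (3) show that the output is uncontested. ∎

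It remains to find the moves.

**Lemma 14.** Suppose the disagreement is at most $\nu$, the pool is settled, and $v_i(U)>u_i$ for some agent $i$. Then a $4\nu$-move exists.

*Proof.* Choose an inclusion-minimal $S\subseteq U$ such that $v_i(S)>u_i$ for some $i$. Let $z$ be the least index with $v_z(S)>u_z$. Every proper subset of $S$ is worth at most $u_i$ to every agent $i$.

If $z=n$, then $(n,S)$ satisfies (M1) and (M3). If $z<n$ and $w_z>1/2$, then $(z,S)$ satisfies (M1) and (M2), because $v_i(S\setminus g)\le u_i\le2w_zu_i$.

Now let $z<n$ and $w_z\le1/2$. Put $q=\lfloor1/(2w_z)\rfloor\ge1$, so that $2w_z\le1/q\le4w_z$. Sort $S$ by decreasing value to $z$, and cut it into consecutive blocks $S_1,\dots,S_k$. Each block has $q$ goods, except that $S_k$ has between $1$ and $q$.

For each $t<k$, choose $g_t\in S_t$ satisfying (1) for the set $S_t$. Let $B=\{g_1,\dots,g_{k-1}\}$. Since $S\setminus S_k$ is a proper subset of $S$, every agent $i$ has
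$$v_i(B)\le\frac\nu q\,v_i(S\setminus S_k)\le4\nu w_zu_i ,$$
which gives (M2). The sorting gives $v_z(g_t)\ge v_z(S_{t+1})/q$, and (3) gives $v_z(S_1)\le qw_zu_z$. Hence
$$v_z(B)\ge\frac{v_z(S)-v_z(S_1)}q>\frac{u_z}q-w_zu_z\ge w_zu_z ,$$
which is (M1). ∎

**Lemma 15.** Suppose the breadth is at most $d$, and let $\beta=(1+\sqrt{8d+1})/2$. If the pool is settled and $v_i(U)>(\beta-1)u_i$ for some $i<n$, then a $\beta$-move exists.

*Proof.* Note that $\beta\ge2$ and $\beta(\beta-1)=2d$. Partition $U$ into *layers* $L_1,\dots,L_k$, where $L_t$ is a shortlist of at most $d$ goods for $U\setminus(L_1\cup\dots\cup L_{t-1})$. Define
$$f_i(t)=\max_{g\in L_t}v_i(g),\qquad F_i(\ell)=\sum_{t=1}^{\ell}f_i(t).$$
Each $f_i$ is nonincreasing, and $f_i(1)\le w_iu_i$ by (3).

Given a rate $\rho>0$, set $c_t=\lfloor\rho t\rfloor-\lfloor\rho(t-1)\rfloor$. We claim that for every agent $i$ and every $0\le\ell\le k$,
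$$\rho F_i(\ell)-w_iu_i\ \le\ \sum_{t=1}^{\ell}c_tf_i(t)\ \le\ \rho F_i(\ell). \tag{4}$$
This is clear for $\ell=0$. Otherwise put $\delta_t=f_i(t)-f_i(t+1)$ for $t<\ell$, and $\delta_\ell=f_i(\ell)$. These numbers are nonnegative and sum to $f_i(1)$. Summation by parts shows that the middle term of (4) is $\sum_t\lfloor\rho t\rfloor\delta_t$, while $F_i(\ell)=\sum_t t\,\delta_t$. The claim follows from $\rho t-1\le\lfloor\rho t\rfloor\le\rho t$.

**Case I: $F_i(k)>u_i$ for some agent $i$.** Let $\ell$ be least such that $F_i(\ell)>u_i$ for some $i$. Let $z$ be the least index with $F_z(\ell)>u_z$, and let $a_t$ be her favorite good in $L_t$.

If $z=n$, take $B=\{a_1,\dots,a_\ell\}$. Then $v_n(B)=F_n(\ell)>u_n$, and $v_i(B)\le F_i(\ell)\le u_i$ for $i<n$. So (M1) and (M3) hold.

If $z<n$, use the rate $\rho=\min\{1,2w_z\}$, so that each $c_t$ is $0$ or $1$. Let
$$T=\{t<\ell: c_t=1\}\cup\{\ell\},\qquad B=\{a_t:t\in T\}.$$
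If $\rho=1$, then $v_z(B)=F_z(\ell)>u_z\ge w_zu_z$. Otherwise (4) gives $v_z(B)\ge2w_zF_z(\ell)-w_zu_z>w_zu_z$. This proves (M1). For any agent $i$ and any $s\in T$ we have $f_i(s)\ge f_i(\ell)$, and therefore
$$v_i(B\setminus a_s)\le\sum_{t\in T\setminus s}f_i(t)\le\sum_{t=1}^{\ell-1}c_tf_i(t)\le\rho F_i(\ell-1)\le2w_zu_i .$$
The last step uses the minimality of $\ell$. This proves (M2).

**Case II: $F_i(k)\le u_i$ for every agent $i$.** Choose $z<n$ with $v_z(U)>(\beta-1)u_z$, and use the rate $\rho=\beta w_z$. Let $B$ contain the $\min\{c_t,|L_t|\}$ goods that $z$ values most in each layer $L_t$. By (4), every agent $i$ has
$$v_i(B)\le\sum_{t=1}^kc_tf_i(t)\le\rho F_i(k)\le\beta w_zu_i ,$$
which gives (M2).

To prove (M1), suppose first that $\rho<1$. Each $c_t$ is then $0$ or $1$, so $v_z(B)=\sum_tc_tf_z(t)$. Since $F_z(k)\ge v_z(U)/d$, inequality (4) gives
$$v_z(B)>\frac{\beta(\beta-1)}d\,w_zu_z-w_zu_z=w_zu_z .$$
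If instead $\rho\ge1$, then $c_t\ge\lfloor\rho\rfloor\ge\rho/2$. So $z$ receives at least a fraction $\min\{1,\rho/(2d)\}=w_z/(\beta-1)$ of her value for each layer. Hence $v_z(B)\ge w_zv_z(U)/(\beta-1)>w_zu_z$. ∎

*Proof of Theorem 12.* For part 1, apply Lemmas 13 and 14 with $\beta=4\nu$ and $\theta=1$. For part 2, apply Lemmas 13 and 15 with $\beta=(1+\sqrt{8d+1})/2$ and $\theta=\beta-1$. ∎

*Proof of Theorem 7.* The lower bound is part 1 of Theorem 12. For the upper bound, let $\alpha\in(0,1]$ satisfy $\alpha^3\nu(\mathcal D)>4$. Some profile in $\mathcal D$ has disagreement $\nu$ with $\alpha^3\nu>4$. Theorem 10 turns it into an instance with no $\alpha$-WEFX allocation. The profile of that instance lies in $\mathcal D$, because $\mathcal D$ is closed. ∎

**Running time.** For rational input and $\varepsilon>0$, change line 2 to $u_i\leftarrow(1+\varepsilon)v_i(\mathcal A_i)/w_i$. Lemmas 14 and 15 hold for arbitrary numbers $u_i\ge0$, so both guarantees of Lemma 13 hold up to a factor $1+\varepsilon$. An agent's first move gives her a positive value, and each later move multiplies it by more than $1+\varepsilon$. The number of moves is therefore polynomial in the input size and $1/\varepsilon$.

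The move of Lemma 14 can be found in polynomial time without knowing $\nu$. We find $S$ by deleting goods one at a time. We then choose $g_t$ to minimize the largest ratio $v_i(g)/v_i(S_t)$ among agents with $v_i(S_t)>0$. The move of Lemma 15 takes polynomial time whenever the shortlists can be found in polynomial time, as when the $d$ rankings or categories are given.

## 4 Weighted Division with Unrestricted Valuations

By Theorem 11, no constant factor is possible for the class of all additive profiles. The epistemic version does admit one. We use the reduction to ordered instances of Bouveret and Lemaître (2016), as Caragiannis et al. (2023) did for equal weights.

**Theorem 16.** Every additive instance, with any number of agents and any weights, has an epistemic $1/2$-WEFX allocation. For the weights $(1,\dots,1,k)$ with $k$ a positive integer, it has an epistemic WEFX allocation.

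*Proof.* Fix for each agent a ranking that she follows. Form an ordered instance on the positions $1,\dots,m$, where $\hat v_i(t)$ is agent $i$'s value for her $t$-th ranked good. Theorem 9 gives an $\alpha$-WEFX allocation $\hat{\mathcal A}$ of the positions, with $\alpha=1/2$ or $\alpha=1$ respectively. For $t=1,\dots,m$, let the owner of position $t$ pick her highest-ranked remaining good. Call the result $\mathcal A$.

Fix an agent $i$. A pick that she makes at step $t$ has rank at most $t$ for her. Thus $v_i(\mathcal A_i)\ge\hat v_i(\hat{\mathcal A}_i)$. Moreover, for every $t$ she holds at least $|\hat{\mathcal A}_i\cap\{1,\dots,t\}|$ of her top $t$ goods. It follows that, for every $p$, the rank of her $p$-th best good outside $\mathcal A_i$ is at least the $p$-th smallest position outside $\hat{\mathcal A}_i$.

Give that good to the owner of that position, and leave $\mathcal A_i$ with $i$. In the resulting allocation $\mathcal B$, each $\mathcal B_j$ with $j\ne i$ is matched one-to-one with $\hat{\mathcal A}_j$. No good in $\mathcal B_j$ is worth more to $i$ than its position. If $g\in\mathcal B_j$ is matched with $t$, then
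$$\alpha\,\frac{v_i(\mathcal B_j\setminus g)}{w_j}\le\alpha\,\frac{\hat v_i(\hat{\mathcal A}_j\setminus t)}{w_j}\le\frac{\hat v_i(\hat{\mathcal A}_i)}{w_i}\le\frac{v_i(\mathcal A_i)}{w_i}.$$
So $\mathcal B$ is $\alpha$-WEFX for $i$. ∎

The proof gives $|\mathcal B_j|=|\mathcal A_j|$ for every $j$. The guarantee therefore remains meaningful when agents can see how many goods the others received.

## 5 Conclusions and Future Work

For closed classes of additive profiles, bounded disagreement is necessary and sufficient for a constant-factor WEFX guarantee. For uncontested allocations, the optimal factors are $\Theta(1/\nu)$ in terms of disagreement and $\Theta(1/\sqrt d)$ in terms of breadth.

Without the uncontested requirement, our bounds on the exponents of $\nu$ and $d$ do not match. For a common ranking, and for epistemic WEFX, the optimal constant lies between $1/2$ and $0.787$. We also leave open whether a constant factor for ordered profiles can be combined with WEF1.

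## Appendix: Omitted Proofs

### A.1 Measures of Agreement

*Proof of Proposition 5.* Fix a nonempty set $S$.

(1) Let $d$ be the breadth, and peel $S$ into layers $L_1,\dots,L_k$ as in Lemma 15. Then $k\ge|S|/d$. Take any $g\in L_k$. For every agent $i$, each layer contains a good worth at least $v_i(g)$. Hence $v_i(g)\le v_i(S)/k\le d\,v_i(S)/|S|$.

(2) We use a barycentric spanner (Awerbuch and Kleinberg 2008). For each agent with $v_i(S)>0$, let $x_i=(v_i(g)/v_i(S))_{g\in S}$. The other agents satisfy (1) for every good, so we may assume that at least one such vector exists.

These vectors span a space of dimension $k\le r$. Choose $k$ of them, $y_1,\dots,y_k$, that span a parallelepiped of maximum $k$-dimensional volume. By Cramer's rule, each $x_i$ is a linear combination of the $y_j$ with coefficients in $[-1,1]$. Thus $x_i(g)\le\sum_jy_j(g)$ for all $i$ and $g$. The right-hand side sums to $k$ over $g\in S$, so it is at most $k/|S|$ for some $g$.

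(3) Let $\nu'$ be the disagreement of $v'$, and let $g$ satisfy (1) for $v'$. Then $v_i(g)\le\lambda\nu'v'_i(S)/|S|\le\lambda\nu'v_i(S)/|S|$ for every $i$. ∎

### A.2 Impossibility Results

*Proof of Theorem 11, part 2.* Since $\alpha\nu>5$, we can choose an integer $K\ge1$ with $(\alpha\nu/5)^K>4/\alpha$. Put $m_k=2\nu^{K+1-k}$ for $0\le k\le K+1$. There are $N=m_0-1$ *small* goods.

The agents form classes $0,\dots,K$, and agents in class $k$ have weight $\omega_k=(\alpha/5)^k$. For every set $P$ of $m_{k+1}$ small goods, class $k$ contains $N$ identical agents. They value each good in $P$ at $1/(2m_{k+1})$ and every other small good at $1/(2m_k)$. If $n$ is the total number of agents, we add $n-1$ *large* goods, each worth $1$ to everyone.

Lowering every class-$k$ agent's value for each small good to $1/(2m_k)$ produces an ordered profile, and it changes values by a factor of at most $\nu$. By Proposition 5, the disagreement is at most $\nu$. Suppose that $\mathcal A$ is uncontested and $\alpha$-WEFX.

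*Suppose some agent has value less than $1$.* Then every large good is held alone, and the one remaining agent $j$ holds all the small goods. Take a class-$K$ agent other than $j$. She has value $1$. She values $\mathcal A_j$, with any one good removed, at no less than $(m_0-2)/(2m_K)\ge\nu^K/4$. Since $w_j\le1$, we obtain $(5/\alpha)^K\ge\alpha\nu^K/4$. This contradicts the choice of $K$.

*Suppose every agent has value at least $1$.* All bundles are then nonempty. There are $n-1+N$ goods, so at most $N-1$ agents hold two or more.

Some agent $j$, say of class $k$, has no large good. Her value is at most $1/2+|\mathcal A_j|/(2m_k)$, so $|\mathcal A_j|\ge m_k$. In particular $k\ge1$, because $N<m_0$.

Choose $P\subseteq\mathcal A_j$ with $|P|=m_k$. One of the $N$ agents of class $k-1$ associated with $P$ holds a single good, and so has value at most $1$. She values $\mathcal A_j$, with any one good removed, at no less than $(m_k-1)/(2m_k)\ge1/4$. Therefore
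$$\frac1{\omega_{k-1}}\ge\frac{\alpha}{4\omega_k}=\frac5{4\omega_{k-1}},$$
a contradiction. ∎

### A.3 Exact WEFX Procedure

*Proof of Theorem 9, part 2.* We combine envy-cycle elimination for a common ranking (Lipton et al. 2004; Plaut and Roughgarden 2020) with the splitting of an integer weight into unit parts (Hajiaghayi, Springer, and Yami 2024).

Call agents $1,\dots,n-1$ *light*. A light agent $i$ *envies* a set $X$ if $v_i(X)>v_i(\mathcal A_i)$. We store $\mathcal A_n$ as $k$ disjoint *parts* $P_1,\dots,P_k$, and write $\tau=\min_\ell v_n(P_\ell)$. Starting with empty sets, we allocate the goods in their common order, best first. We maintain two invariants.

- **(E1)** For every light bundle or part $X$ and every $g\in X$, we have $v_n(X\setminus g)\le\tau$, and no light agent envies $X\setminus g$.
- **(E2)** At most one part is envied by a light agent. If there is such a part, it contains the last good of $\mathcal A_n$ in the common order.

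Before allocating a good, rotate bundles along envy cycles of light agents until none remains. This preserves both invariants. There are then three cases.

1. No part is envied. Add the good to a part of value $\tau$ for agent $n$.

In the other two cases, a light agent $i$ envies a part $P$. The envy graph of the light agents is acyclic, so it contains a path $s=i_0,\dots,i_p=i$ with $p\ge0$. Here each agent envies the bundle of the next, and no light agent envies $\mathcal A_s$.

2. If $v_n(\mathcal A_s)\le\tau$, add the good to $\mathcal A_s$.
3. If $v_n(\mathcal A_s)>\tau$, let each agent on the path take the bundle of the next, let $i$ take $P$, and make the old $\mathcal A_s$ a part in place of $P$. Neither $\tau$ nor any light agent's value decreases, and now no part is envied. Proceed as in case 1.

In each case, the new good joins a set $X$ that no light agent envies and that has $v_n(X)\le\tau$. Every agent values the new good at most as much as each good of $X$. Removing any one good from the enlarged set thus leaves a value no greater than that of $X$, so (E1) is preserved. A part receives a good only when no part is envied, so (E2) is preserved as well.

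At the end, (E1) and $v_n(\mathcal A_n)/k\ge\tau$ give the WEFX condition toward every light agent. It remains to check a light agent $i$ against agent $n$. If $i$ envies no part, then $v_i(\mathcal A_n)\le k\,v_i(\mathcal A_i)$. Otherwise, let $g^*$ be the last good of $\mathcal A_n$. By (E1) and (E2), every $g\in\mathcal A_n$ satisfies
$$v_i(\mathcal A_n\setminus g)\le v_i(\mathcal A_n\setminus g^*)\le k\,v_i(\mathcal A_i).$$
Hence the allocation is WEFX. ∎
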